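# Tracking the Value at Risk along Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) for the conditional value-at-risk (CVaR) learns a threshold together with the model. The threshold is meant to be the value-at-risk of the current model. For smooth nonconvex losses, Soma and Yoshida bounded its error by $O(n^{-1/6})$, where $n$ is the number of samples. We determine the worst-case error in terms of the step size and the smoothness. The best tuning gives $\Theta(n^{-1/4})$, and without smoothness the error need not vanish. We then show that a second threshold, which costs one scalar and no additional loss evaluations, attains $O(n^{-3/8})$ along the same run. This rate is optimal among all procedures that evaluate the loss $O(n)$ times, including offline ones.

## 1 Introduction

We study risk-averse learning from a stream of i.i.d. samples $z_1,\dots,z_n\sim\mathcal D$. A model $w\in\mathbb R^d$ incurs a loss $\ell(w;z)\in[0,1]$. Given $\alpha\in(0,1)$, its *value-at-risk* (VaR) and *conditional value-at-risk* are
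$$
q(w)=\inf\{\tau:\Pr(\ell(w;z)\le\tau)\ge1-\alpha\},\qquad \mathrm{CVaR}(w)=\min_{\tau\in\mathbb R}F(w,\tau),
$$
where
$$
F(w,\tau)=\tau+\tfrac1\alpha\,\mathbf E_z[\ell(w;z)-\tau]_+ .
$$
The minimum is attained at $\tau=q(w)$ (Rockafellar and Uryasev, 2000).

Soma and Yoshida (2020) minimize CVaR by running SGD on the pair $(w,\tau)$. For nonconvex losses, their guarantee concerns the *threshold gap*
$$
\Gamma(w,\tau)=F(w,\tau)-\mathrm{CVaR}(w).
$$
This is the amount by which the training objective overstates the risk of the model. It is also $1/\alpha$ times the excess pinball loss of $\tau$ as an estimate of $q(w)$. For thresholds $\sigma_1,\dots,\sigma_n$ attached to the iterates $w_1,\dots,w_n$, write
$$
\mathrm{gap}(\sigma)=\frac1n\sum_{t=1}^n\mathbf E\,\Gamma(w_t,\sigma_t).
$$
They prove that the thresholds $\tau_t$ of a smoothed SGD satisfy $\mathrm{gap}(\tau)=O(n^{-1/6})$.

For one fixed model, $n$ samples give a gap of $O(n^{-1/2})$. For convex losses on a bounded domain, their regret analysis gives this rate along the whole run. With a nonconvex loss, however, the model may keep moving, and its VaR moves with it. We ask *how accurately the VaR can be followed along the run, and whether the threshold of SGD is the best way to follow it.*

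### 1.1 Our Contribution

Let the losses be $G$-Lipschitz and $\beta$-smooth, and treat $\alpha$ and $G$ as constants. For a step size $\eta$, put
$$
\theta=\min\Big\{1,\sqrt{\beta\eta+\tfrac1{\eta n}}\Big\}.
$$
The following worst-case rates hold for unsmoothed SGD, for all $\beta\in[1,\infty]$ and $\eta\le(\ln n)^{-3}$.

- The threshold of SGD has gap $\Theta(\theta)$ (Theorems 3.1 and 4.1). The lower bound also holds with smoothing.
- A second threshold, which takes no part in training, has gap $O(\sqrt{\eta\theta+1/n})$ (Theorem 3.2).
- No procedure does better with $O(n)$ evaluations of the loss and its gradient, even if it sees the entire run first and uses held-out samples (Theorem 4.2).

For fixed $\beta$, the usual step size $\eta=n^{-1/2}$ minimizes the order of $\theta$, which is also the standard bound on the stationarity of SGD. At this step size the rates are as follows.

| Nonconvex losses | Threshold of SGD | Best thresholds from $O(n)$ evaluations |
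|---|---|---|
| Lipschitz and smooth | $\Theta(n^{-1/4})$ | $\Theta(n^{-3/8})$ |
| Lipschitz only | $\Theta(1)$ | $\Theta(n^{-1/4})$ |

The exponent $3/8$ has a simple explanation. The path of SGD can have length $n^{1/2}$, but at a coarse scale its length is only $O(n^{1/4})$. The run therefore meets about $n^{1/4}$ substantially different loss distributions and has $n^{3/4}$ samples for each.

### 1.2 Related Work

Bardou, Frikha and Pagès (2009) analyzed stochastic approximation of the VaR of a fixed distribution. Levy et al. (2020) obtained optimal rates for convex CVaR minimization. Later work on nonconvex losses bounds stationarity (Jin et al., 2021; Zhu et al., 2022) or the excess risk of Langevin dynamics (Ding, Sabanis and Zhang, 2026). We know of no earlier lower bound on the threshold gap along a run.

Two existing tools improve on $n^{-1/6}$, and both stop at $n^{-1/4}$ when $\eta=n^{-1/2}$. One is the analysis of weakly convex problems by Davis and Drusvyatskiy (2019), of which our Theorem 3.1 is a short consequence. The other is the path-length bound on dynamic regret of Zinkevich (2003). Our main results are the rate below $n^{-1/4}$ and the two lower bounds.

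Our second threshold follows the classical stochastic quantile update, which is also used in online conformal prediction (Gibbs and Candès, 2021; Angelopoulos, Barber and Bates, 2024). Chen et al. (2026) learn a threshold online to control the CVaR of the realized loss sequence, whereas our target is the loss distribution of the current model.

One part of our hard instance builds on Drori and Shamir (2020). They let noise in fresh coordinates restore the objective value that SGD loses by descending. We realize this idea with i.i.d. samples and losses that are globally bounded and Lipschitz. The reduction to many independent tests is Assouad's method (see Tsybakov, 2009).

### 1.3 Organization

Section 2 fixes the notation and the algorithm. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 concludes. The appendix contains the remaining proofs.

## 2 Preliminaries

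Fix $\alpha\in(0,1)$ and $G\ge1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on these two numbers. An *instance* consists of a dimension $d$, a distribution $\mathcal D$, and losses $\ell(\cdot\,;z):\mathbb R^d\to[0,1]$ that are $G$-Lipschitz and have $\beta$-Lipschitz gradients. The case $\beta=\infty$ places no condition on the variation of the gradient. Our upper bounds then allow any generalized gradient of norm at most $G$.

Changing $w$ to $w'$ moves every loss by at most $G\|w-w'\|$, so $q$ is $G$-Lipschitz. We write $q_t=q(w_t)$, and $\mathbf E_t$ denotes the expectation given the history before $z_t$ is drawn.

### 2.1 Stochastic Gradient Descent

For $0<\varepsilon\le1/10$, let $\rho_\varepsilon(s)=(s+\varepsilon)^2/(4\varepsilon)$ on $[-\varepsilon,\varepsilon]$ and $\rho_\varepsilon(s)=[s]_+$ elsewhere. Let $\rho_0(s)=[s]_+$, with $\rho_0'(s)=\mathbf 1\{s>0\}$. We consider the method of Soma and Yoshida with arbitrary parameters, and abbreviate $\bar\eta=\eta/\alpha$.

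> **Algorithm 1: SGD for CVaR**
>
> **Input:** $n$, $\eta\in(0,1]$, and $\varepsilon\in[0,1/10]$.
> 1. Set $w_1=0$ and $\tau_1=0$.
> 2. For $t=1,\dots,n$, draw $z_t$, put $b_t=\rho_\varepsilon'(\ell(w_t;z_t)-\tau_t)$, and update
> $$w_{t+1}=w_t-\bar\eta\, b_t\nabla\ell(w_t;z_t),\qquad \tau_{t+1}=\tau_t+\bar\eta\,(b_t-\alpha).$$

Write $x_t=(w_t,\tau_t)$ and $x_{t+1}=x_t-\eta g_t$. Then $\|g_t\|\le L:=2G/\alpha$. The threshold rises when it is below $-\varepsilon$ and falls when it is above $1+\varepsilon$, so $|\tau_t|=O(1)$.

Let $\tilde F$ be $F$ with $[\cdot]_+$ replaced by $\rho_\varepsilon$. We have $0\le F\le\tilde F\le F+\varepsilon/\alpha$. For finite $\beta$, put $\lambda=\beta/\alpha$. Since $\rho_\varepsilon$ is convex with slopes in $[0,1]$ and $\ell$ is $\beta$-smooth,
$$
\langle\mathbf E_tg_t,\,y-x_t\rangle\le\tilde F(y)-\tilde F(x_t)+\tfrac\lambda2\|y-x_t\|^2\qquad\text{for all }y. \tag{1}
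$$
Define
$$
\phi(x)=\min_y\big\{\tilde F(y)+\tfrac\lambda2\|y-x\|^2\big\},\qquad \delta(x)=\tilde F(x)-\phi(x)\ge0 .
$$
The next lemma follows from the argument of Davis and Drusvyatskiy (2019), which we repeat in the appendix.

**Lemma 2.1.** *If $\theta<1$, then $\frac1n\sum_{t=1}^n\mathbf E\,\delta(x_t)=O(\theta^2/\lambda)$.*

## 3 Upper Bounds

### 3.1 The Threshold of SGD

**Theorem 3.1.** *Algorithm 1 satisfies $\mathrm{gap}(\tau)=O(\theta+\varepsilon)$.*

*Proof.* The case $\theta=1$ is trivial. Otherwise, let $s=\theta/\lambda\le1$ and substitute $y=(w_t,\tau_t+s(q_t-\tau_t))$ in the definition of $\phi(x_t)$. Convexity in $\tau$ gives
$$
\delta(x_t)\ge s\big(\tilde F(w_t,\tau_t)-\tilde F(w_t,q_t)\big)-O(\lambda s^2).
$$
Hence $\Gamma(w_t,\tau_t)\le\lambda\delta(x_t)/\theta+O(\theta+\varepsilon)$. Now apply Lemma 2.1. ∎

### 3.2 A Second Threshold

We leave the training unchanged and pass the observed losses to a second threshold with its own step size.

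> **Algorithm 2: VaR Tracking**
>
> **Input:** a step size $h>0$.
> 1. Set $\sigma_1=0$.
> 2. For $t=1,\dots,n$, report $\sigma_t$, put $\chi_t=1-\frac1\alpha\mathbf 1\{\ell(w_t;z_t)>\sigma_t\}$, and update
> $$\sigma_{t+1}=\mathrm{proj}_{[0,1]}(\sigma_t-h\chi_t).$$

**Theorem 3.2.** *Run Algorithm 2 alongside Algorithm 1 with $h=\sqrt{\eta\theta+1/n}$. Then, for every $\varepsilon\in[0,1/10]$,*
$$
\mathrm{gap}(\sigma)=O\big(\sqrt{\eta\theta+1/n}\big).
$$

The proof has two parts. We first show that small oscillations of the VaR are cheap to follow. We then bound its motion at a coarse scale.

#### 3.2.1 General Framework

Fix deterministic times $1=t_0<t_1<\dots<t_J=n+1$. Define the *radius* and *length* of block $j$ by
$$
r_j=\max_{t_j\le t\le t_{j+1}}|q_t-q_{t_j}|,\qquad \Lambda_j=\sum_{t_j\le t<t_{j+1}}|q_{t+1}-q_t| .
$$
The usual dynamic regret bound charges $\Lambda_j$ for this block. The next lemma charges $r_j(1+\Lambda_j)$, which is much smaller when the path has constant length but stays in a short interval.

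**Lemma 3.3.** *For any sequence of models in which $w_t$ is determined before $z_t$ is drawn, Algorithm 2 satisfies*
$$
\sum_{t=1}^n\mathbf E\,\Gamma(w_t,\sigma_t)\le\frac{nh}{\alpha^2}+\frac1h\Big(\frac12+2\sum_j\mathbf E\big[r_j(1+\Lambda_j)\big]\Big).
$$

*Proof.* For $t_j\le t\le t_{j+1}$, let $r_{j,t}=\max_{t_j\le s\le t}|q_s-q_{t_j}|$ and
$$
\Psi_{j,t}(\sigma)=\int_0^{|\sigma-q_t|}\min\{s,2r_{j,t}\}\,ds+\frac12\big[|\sigma-q_{t_j}|-r_{j,t}\big]_+^2 .
$$
This function is determined before $z_t$ is drawn. Both terms are convex, nonnegative, and zero at $q_t$, and $\Psi_{j,t}'$ is $2$-Lipschitz. In particular, the derivative has the sign of $\sigma-q_t$. Since $|q_t-q_{t_j}|\le r_{j,t}$,
$$
|\Psi_{j,t}'(\sigma)|\ge\min\{|\sigma-q_t|,2r_{j,t}\}+\big[|\sigma-q_t|-2r_{j,t}\big]_+=|\sigma-q_t|. \tag{2}
$$

Let $t_j\le t<t_{j+1}$. The number $\mathbf E_t\chi_t$ is a subgradient of $F(w_t,\cdot)$ at $\sigma_t$, so
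$$
(\mathbf E_t\chi_t)(\sigma_t-q_t)\ge\Gamma(w_t,\sigma_t)\ge0 .
$$
By (2), this remains true with $\Psi_{j,t}'(\sigma_t)$ in place of $\sigma_t-q_t$. Projection onto $[0,1]$ does not increase $\Psi_{j,t}$, because $q_t\in[0,1]$. Therefore
$$
\mathbf E_t\Psi_{j,t}(\sigma_{t+1})\le\Psi_{j,t}(\sigma_t)-h\,\Gamma(w_t,\sigma_t)+h^2/\alpha^2. \tag{3}
$$

For $\sigma\in[0,1]$, the first term of $\Psi_{j,t}$ is $2r_j$-Lipschitz in $q_t$ and $2$-Lipschitz in $r_{j,t}$. The second term is nonincreasing in $r_{j,t}$. Thus
$$
\Psi_{j,t+1}(\sigma)\le\Psi_{j,t}(\sigma)+2r_j|q_{t+1}-q_t|+2(r_{j,t+1}-r_{j,t}). \tag{4}
$$
When a new block starts at time $t$, the potential becomes $\frac12(\sigma-q_t)^2$. By (2), this is no larger than the old potential. The initial potential is at most $1/2$, so summing (3) and (4) in expectation proves the lemma. ∎

#### 3.2.2 The Speed of SGD

**Lemma 3.4.** *Suppose $\lambda\eta\le1$. Let $m=\lceil1/(\lambda\eta)\rceil$ and $Z_t=(2\delta(x_t)+\eta L^2)/(2\lambda)$. Then, continuing the run beyond time $n$ if needed,*
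$$
\mathbf E_t\max_{t\le s\le t+m}\|x_s-x_t\|\le2e^2\sqrt{Z_t}.
$$

*Proof.* Let $D_s=\|x_s-x_t\|^2$. The definition of $\phi$ gives $\tilde F(x_t)-\tilde F(x_s)\le\delta(x_t)+\frac\lambda2D_s$. Applying (1) at time $s$ with $y=x_t$, we obtain
$$
\mathbf E_sD_{s+1}\le(1+2\lambda\eta)D_s+2\eta\,\delta(x_t)+\eta^2L^2 .
$$
Hence $(1+2\lambda\eta)^{-(s-t)}(D_s+Z_t)$ is a nonnegative supermartingale starting at $Z_t$. We have $(1+2\lambda\eta)^m\le e^4$. By the maximal inequality, the maximum in the statement exceeds $r$ with conditional probability at most $\min\{1,e^4Z_t/r^2\}$. Integrate over $r>0$. ∎

*Proof of Theorem 3.2.* By Lemma 3.3, it suffices to find a partition with
$$
\sum_j\mathbf E\big[r_j(1+\Lambda_j)\big]=O(1+n\eta\theta). \tag{5}
$$
We always have $|q_{t+1}-q_t|\le GL\eta$. If $\theta\ge\sqrt\alpha$, blocks of one step satisfy (5).

Otherwise $\theta<1$ and $\lambda\eta<1$. By Lemma 2.1, the average of $\mathbf EZ_t$ over $t\le n$ is $O(\theta^2/\lambda^2)$. Jensen's inequality then gives $\sum_{t\le n}\mathbf E\sqrt{Z_t}=O(n\theta/\lambda)$. Some residue class modulo $m$ contributes $O(n\theta/(\lambda m))=O(n\eta\theta)$ to this sum.

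Start blocks at time $1$ and at the times in this class. The first block has radius at most $1$. By Lemma 3.4 and the Lipschitz continuity of $q$, the other expected radii sum to $O(n\eta\theta)$. Every block has $\Lambda_j\le mGL\eta=O(1)$. This proves (5). ∎

Additional evaluations can be used in the same way. Take $k$ steps of Algorithm 2 at each $w_t$, the first $k-1$ on fresh samples, and report the average of the $k$ thresholds. The radii and lengths do not change. After retuning $h$, Lemma 3.3 and convexity give
$$
\mathrm{gap}(\sigma)=O\Big(\sqrt{\frac{1+n\eta\theta}{kn}}\Big). \tag{6}
$$

## 4 Lower Bounds

In this section, $n$ exceeds a constant depending only on $\alpha$. The two theorems hold for every $\beta\in[1,\infty]$ and $\eta\le(\ln n)^{-3}$.

**Theorem 4.1.** *For every $\varepsilon\in[0,1/10]$, there is an instance on which Algorithm 1 has $\mathrm{gap}(\tau)=\Omega(\theta)$.*

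An *evaluation* returns $\ell(w;z)$ and $\nabla\ell(w;z)$ for one point and one sample. A *$Q$-estimator* sees the whole run of Algorithm 1, including its $n$ evaluations. It then makes at most $Q$ further evaluations, chosen adaptively, at any points and on old or fresh samples. Finally it outputs $\sigma_1,\dots,\sigma_n$. It may be randomized, and it accesses samples only through evaluations.

**Theorem 4.2.** *Let $\varepsilon=0$. For every $Q\ge0$ and every $Q$-estimator, there is an instance on which*
$$
\mathrm{gap}(\sigma)=\Omega\Big(\sqrt{\frac{1+n\eta\theta}{n+Q}}\Big).
$$

This matches Theorem 3.2 and (6). For example, with fixed $\beta$ and $\eta=n^{-1/2}$, reaching a gap of $n^{-1/2}$ along the run takes $\Theta(n^{5/4})$ evaluations.

Soma and Yoshida take $\eta\asymp n^{-2/3}$, for which $\theta\asymp n^{-1/6}$. Theorem 4.1 thus shows that their bound is tight for their tuning.

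Larger steps than those covered above do not help. Let the loss be $1$ with probability $\alpha/2$ and $0$ otherwise, so that $\Gamma(w,\tau)=\Omega(|\tau|)$. Whenever $\tau_t\le1/2$, the next step has size $\bar\eta(1-\alpha)$ with probability at least $\alpha/2$. Hence $|\tau_t|+\mathbf E_t|\tau_{t+1}|=\Omega(\eta)$ for every $t$, and $\mathrm{gap}(\tau)=\Omega(\eta)$. Since $\theta\ge n^{-1/4}$ always holds, no choice of parameters in Algorithm 1 beats $n^{-1/4}$.

### 4.1 The Hard Instance

Note that $\theta\ge\sqrt\eta$, and so
$$
\theta/\eta\ge(\ln n)^{3/2}. \tag{7}
$$
Let $N=n^3$ and $w=(u,y)$, where $u\in\mathbb R$ and $y=(y_0,\dots,y_N)$. We first build bounded losses under which $y_0$ advances steadily and pulls $u$ along. We call $c=y_0/1000$ the *clock*.

**Lemma 4.3.** *There is a constant $\kappa\in(0,1)$ for which the following holds with $\mu=\kappa\theta$ and $v=\bar\eta\mu/2000$. There are $\frac12$-Lipschitz, $\frac\beta2$-smooth functions $A_1,\dots,A_N$ of $(u,y)$ with $|A_i|\le\frac1{20}$ and with this property. Start at $y=0$ and apply at most $n$ updates*
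$$
y\leftarrow y-\bar\eta\nabla_yA_i(u,y),
$$
*with distinct indices $i$ and arbitrary values of $u$. Then at every update $\partial_uA_i(u,y)=\mu\sin(u-c)$, and the clock increases by an amount in $[v,3v]$.*

Let $B(u)=a\sin^2u$ for a constant $a\le1/400$, and call $j(u)=\lfloor u/\pi\rfloor$ the *cell* of $u$. The instance has parameters $p\in(0,\alpha/2]$ and $0<\gamma\le\min\{p,1-\alpha\}$, and a sign $s_j\in\{-1,1\}$ for each $j\in\mathbb Z$. There are two types of samples.

- With probability $\alpha-p$, the sample is a *driver*. It carries a uniform index $i\in\{1,\dots,N\}$, and its loss is
$$\tfrac34+A_i(u,y)-\tfrac p{\alpha-p}B(u).$$
- Otherwise it is a *passenger*. It carries independent bits $\xi_j$ with means $(p+s_j\gamma)/(1-\alpha+p)$, and its loss is
$$\xi_{j(u)}B(u).$$

Both $B$ and $B'$ vanish at the cell boundaries. Hence all losses are $1$-Lipschitz and $\beta$-smooth, and they lie in $[0,1]$. Driver losses exceed $0.6$.

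In cell $j$, the slope of $F(w,\cdot)$ is $-(1-\alpha)/\alpha$ below $0$, is $-s_j\gamma/\alpha$ on $(0,B(u))$, and is at least $p/\alpha$ above $B(u)$. Therefore
$$
q(w)=B(u)\,\mathbf 1\{s_j=1\},\qquad \Gamma(w,\tau)\ge\frac\gamma\alpha\,|\tau-q(w)|. \tag{8}
$$

For a constant $\gamma_0\le\min\{\alpha,1-\alpha\}/4$, we use two settings.

- **(a)** $p=\gamma=\gamma_0\theta$, all signs equal $1$, and $\varepsilon\in[0,1/10]$.
- **(b)** $p=\alpha/2$, $\gamma\le\gamma_0\theta$, the signs are arbitrary, and $\varepsilon=0$.

Let $W=\lceil8\pi/(\alpha v)\rceil=\Theta(1/(\eta\theta))$.

**Lemma 4.4.** *The constants $a,\gamma_0>0$ can be chosen so that the following hold in both settings with probability $1-o(1)$, uniformly in the other parameters.*

1. *For all $t\le n$, we have $|u_t-c_t|\le1/5$ and $0\le c_{t+1}-c_t\le3v$.*
2. *If $t+W\le n+1$, then $c_{t+W}\ge c_t+2\pi$.*
3. *In setting (a), $\tau_{t'}\ge\tau_t-a/3$ whenever $t<t'\le\min\{n,t+W\}$.*

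Lemmas 4.3 and 4.4 are proved in the appendix. Call the event of Lemma 4.4 the *good event*, and define
$$
I_j=\{t\le n:|c_t-(j+\tfrac12)\pi|\le\tfrac15\},\qquad I_j'=\{t\le n:|c_t-(j+1)\pi|\le\tfrac15\}.
$$
On the good event, $j(u_t)=j$ and $B(u_t)\ge5a/6$ for $t\in I_j$, while $B(u_t)\le a/6$ for $t\in I_j'$. Each of these sets has at least $1/(10v)$ elements if the clock crosses the corresponding interval.

### 4.2 The Threshold of SGD

*Proof of Theorem 4.1.* First suppose $n\ge W$. Use setting (a) and assume the good event. Split the run into $\lfloor n/W\rfloor$ windows of $W$ steps and a remainder. In each window the clock advances by at least $2\pi$, so for some $j$ it crosses the intervals defining $I_j$ and $I_j'$, in this order. For $t\in I_j$ and $t'\in I_j'$,
$$
|\tau_t-q_t|+|\tau_{t'}-q_{t'}|\ge(q_t-q_{t'})-(\tau_t-\tau_{t'})\ge\frac{2a}3-\frac a3=\frac a3 .
$$
Each window contains $\Omega(W)$ disjoint such pairs. By (8), $\mathrm{gap}(\tau)=\Omega(\gamma)=\Omega(\theta)$.

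Now suppose $n<W$. Then $n\eta\theta=O(1)$, which implies $\eta n=O(1)$ by the definition of $\theta$. Let the loss be a bit of mean $\alpha+\gamma$ that does not depend on $w$, where $\gamma$ is a small constant. Then $\Gamma(w,\tau)\ge\gamma(1-\tau)/\alpha$ for all $\tau$.

Above $1/10$, the conditional drift of $\tau_t$ is at most $\bar\eta\gamma$. So $Y_t=[\tau_t-1/10]_+$, which is at most $2$, satisfies
$$
\mathbf EY_{t+1}^2\le\mathbf EY_t^2+4\bar\eta\gamma+\bar\eta^2 .
$$
For small $\gamma$ and large $n$, this gives $\mathbf EY_t^2\le1/4$ for all $t\le n$. Thus $\mathbf E\tau_t\le0.6$ and $\mathrm{gap}(\tau)=\Omega(1)$. ∎

### 4.3 Arbitrary Estimators

*Proof of Theorem 4.2.* First suppose $J:=\lfloor n/W\rfloor\ge1$, so that $J=\Theta(1+n\eta\theta)$. Use setting (b) with independent uniform signs and
$$
\gamma=\gamma_1\sqrt{J/(n+Q)}
$$
for a small constant $\gamma_1$. This satisfies $\gamma\le\gamma_0\theta$, because $J/n=O(\eta\theta)$ and $\eta\le\theta$.

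For $0\le j<J$, define a guess $\hat s_j$. It is $1$ if $\sigma_t\ge0.4a$ for at least half of the times $t\in I_j$, and $-1$ otherwise. On the good event, (8) shows that a wrong guess forces
$$
\sum_{t\in I_j}\Gamma(w_t,\sigma_t)=\Omega(\gamma W). \tag{9}
$$

Each evaluation depends on at most one passenger bit. We may therefore generate the bits when they are first needed. Give each cell $j$ a list of bits that are i.i.d. given $s_j$, and read the next entry whenever an evaluation needs an unexposed bit of that cell. Let $N_j$ be the number of entries read by the run and the estimator together. Then $\sum_jN_j\le n+Q$. With $K=\lceil8(n+Q)/J\rceil$, it follows that
$$
\sum_{j=0}^{J-1}\Pr(N_j>K)\le J/8 .
$$

Fix $j$. A tester given only the first $K$ entries of list $j$ can simulate the whole experiment, generating all other randomness itself. It returns $\hat s_j$ if these entries suffice, and returns $1$ otherwise. Since $K\gamma^2\le9\gamma_1^2$, Lemma A.2 shows that it errs with probability at least $3/8$. Thus
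$$
\Pr(\hat s_j\ne s_j)\ge3/8-\Pr(N_j>K).
$$
The expected number of wrong guesses is therefore at least $J/4$. The complement of the good event accounts for only $o(1)\cdot J$ of this expectation. By (9), the gap averaged over the signs is $\Omega(\gamma WJ/n)=\Omega(\gamma)$. Some choice of signs attains this bound.

If $J=0$, then $n\eta\theta=O(1)$. Let the loss be a bit of mean $\alpha+s\gamma$ that does not depend on $w$, with one uniform sign $s$ and $\gamma=\gamma_1/\sqrt{n+Q}$. Then $q=\mathbf 1\{s=1\}$ and $\Gamma(w,\sigma)\ge\gamma|\sigma-q|/\alpha$. Guess $s=1$ exactly when $\sigma_t\ge1/2$ for at least half of all $t$. By Lemma A.2 the guess is wrong with probability at least $3/8$, so again the gap is $\Omega(\gamma)$. ∎

## 5 Conclusions

We determined how accurately the VaR can be followed while SGD minimizes CVaR on a nonconvex loss. At the usual step size, the threshold of SGD has worst-case gap $\Theta(n^{-1/4})$, while a second threshold attains the optimal $\Theta(n^{-3/8})$. Our results concern constant step sizes and a fixed level $\alpha$. We do not know whether a single threshold can attain $n^{-3/8}$ while also driving the training at its usual stationarity rate.

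## A Basic Facts

**Lemma A.1.** *Let $(X_t)$ be adapted with $X_1\le x$, and let $T\le n+1$ be a stopping time. Suppose that $|X_{t+1}-X_t|\le D$ for $t<T$, and that $\mathbf E_t[X_{t+1}-X_t]\le-\zeta<0$ whenever $t<T$ and $X_t>x$. Then for $r>0$,*
$$
\Pr\Big(\max_{t\le T}X_t\ge x+D+r\Big)\le n^2e^{-2r\zeta/D^2}.
$$

*Proof.* Suppose $X_t\ge x+D+r$, and let $s<t$ be the first time of the current excursion above $x$. Then $X_s\le x+D$. So the centered increments from $s$ to $t$, stopped at $T$, sum to at least $r+\zeta k$, where $k=t-s$. For fixed $s$ and $t$, the Azuma–Hoeffding inequality bounds the probability of this by
$$
\exp\big(-(r+\zeta k)^2/(2kD^2)\big)\le e^{-2r\zeta/D^2}.
$$
Take a union bound over $s$ and $t$. ∎

**Lemma A.2.** *For every $\nu\in(0,1/2)$ there is $\nu'>0$ with the following property. Let $s$ be a uniform sign. Given $s$, draw $K$ independent bits of mean $p_s\in[\nu,1-\nu]$. If $K(p_1-p_{-1})^2\le\nu'$, then every guess of $s$ based on the bits errs with probability at least $3/8$.*

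*Proof.* The Kullback–Leibler divergence between the two laws is at most $K(p_1-p_{-1})^2/(\nu(1-\nu))$. For small $\nu'$, Pinsker's inequality bounds their total variation distance by $1/4$. The error probability is then at least $(1-1/4)/2$. ∎

## B Omitted Proofs

### B.1 Proof of Lemma 2.1

Let $y$ attain the minimum in $\phi(x_t)$. Using the same $y$ at $x_{t+1}$ and applying (1), we get
$$
\mathbf E_t\phi(x_{t+1})\le\phi(x_t)+\lambda\eta\langle\mathbf E_tg_t,y-x_t\rangle+\tfrac12\lambda\eta^2L^2\le\phi(x_t)-\lambda\eta\,\delta(x_t)+\tfrac12\lambda\eta^2L^2 .
$$
We have $\phi\ge0$ and $\phi(x_1)=O(1)$. Summing over $t$ bounds the average of $\mathbf E\,\delta(x_t)$ by $O(1/(\lambda\eta n)+\eta)=O(\theta^2/\lambda)$. ∎

### B.2 Proof of Lemma 4.3

**Case 1: $\beta\eta\le1/(\eta n)$.** Here $\theta^2\le2/(\eta n)$, and a gentle slope lasts for the whole run. For every $i$, let
$$
A_i(u,y)=-\mu\cos\Big(u-\frac{y_0}{1000}\Big)-\frac1{40}\sin(40\mu y_0).
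$$
For small $\kappa$, the bounds on $A_i$ and its derivatives hold. Also $\partial_uA_i=\mu\sin(u-c)$. An update increases $y_0$ by
$$
\bar\eta\mu\Big(\cos(40\mu y_0)+\frac{\sin(u-c)}{1000}\Big).
$$
During $n$ updates, $|40\mu y_0|\le60\bar\eta\mu^2n\le120\kappa^2/\alpha$, which is at most $1/2$ for small $\kappa$. Hence each increase lies in $[\bar\eta\mu/2,\,3\bar\eta\mu/2]$, as required. This case includes $\eta=(\beta n)^{-1/2}$ and uses only two coordinates.

**Case 2: $\beta\eta>1/(\eta n)$.** Here $\theta^2\le2\beta\eta$. A slope could exhaust the range of the loss, so we use the fresh coordinates to restore its value. Put $\Delta=\bar\eta/40$ and $\omega=\bar\eta/\mu$, and define
$$
\varphi(y)=\frac{y_0}\omega-\mu^2\sum_{l=1}^N\sin^2\frac{\pi y_l}{2\Delta},\qquad P(y)=\mu^2\sum_{l=1}^N\sin^2\frac{\pi y_l}\Delta,\qquad M(y)=\omega e^{-P(y)}\sin\varphi(y),
$$
$$
A_i(u,y)=-\mu\cos\Big(u-\frac{y_0-M(y)}{1000}\Big)-\mu M(y)-\frac1{40}\sin y_i .
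$$

We first check regularity. Since $\mu/\Delta=40/\omega$, differentiation gives
$$
\|\nabla\varphi\|^2=\frac{1+400\pi^2P}{\omega^2},\qquad\|\nabla P\|^2\le\frac{6400\pi^2P}{\omega^2}.
$$
The Hessians of $\varphi$ and $P$ are diagonal, with entries $O(\omega^{-2})$. Using $(1+P)e^{-P}\le1$, we obtain $\|\nabla M\|=O(1)$ and $\|\nabla^2M\|_{\mathrm{op}}=O(1/\omega)$, with constants independent of $N$. Therefore
$$
|A_i|\le\mu+\bar\eta+\tfrac1{40},\qquad\|\nabla A_i\|\le\tfrac1{40}+O(\mu),\qquad\|\nabla^2A_i\|_{\mathrm{op}}\le\tfrac1{40}+O(\mu+\mu^2/\bar\eta).
$$
As $\mu^2/\bar\eta\le2\kappa^2\beta$, the required bounds hold for small $\kappa$ and large $n$.

We next follow the updates. We claim that after $k$ of them, $y_0=k\bar\eta\mu$, the $k$ used coordinates equal $\Delta$, and all others equal $0$. This is true for $k=0$. At any such point $\varphi=P=0$, and both sums have zero gradient. Thus $M=0$ and $\nabla M=e_0$, where $e_l$ denotes the unit vector of $y_l$. For an unused index $i$, it follows that
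$$
\partial_uA_i=\mu\sin(u-c),\qquad\nabla_yA_i=-\mu e_0-\tfrac1{40}e_i .
$$
The update preserves the claim and advances the clock by $2v$. ∎

### B.3 Proof of Lemma 4.4

Draw an index for each of the $n$ steps in advance, to be used if that sample is a driver. These indices are distinct with probability at least $1-1/n$. Condition on any such choice.

Let $d_t=u_t-c_t$. Let $T$ be the first time $t\le n+1$ at which $\tau_t>1/2$ or $|d_t|>1/5$, with $T=n+1$ if there is none. Before time $T$, every driver has $b_t=1$. Passengers do not change $y$, so Lemma 4.3 applies to these steps.

**The threshold stays low.** If $t<T$ and $\tau_t>1/5$, every passenger has $b_t=0$. The drift of $\tau_t$ is then $-\bar\eta p\le-\bar\eta\gamma_0\theta$, and its increments have size at most $\bar\eta$. By Lemma A.1 and (7),
$$
\Pr(\tau_T>1/2)\le n^2e^{-\Omega(\theta/\eta)}=o(1).
$$

**The model follows the clock.** For $t<T$, put
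$$
k_t=\rho_\varepsilon'(B(u_t)-\tau_t),\qquad R_t=p-(p+s_{j(u_t)}\gamma)k_t .
$$
Averaging over the two sample types gives
$$
\mathbf E_t[u_{t+1}-u_t]=-\bar\eta(\alpha-p)\mu\sin d_t+\bar\eta R_tB'(u_t). \tag{10}
$$
In setting (a), $|R_t|\le\gamma$, so the last term is small, and we put $V=0$. In setting (b), that term can be large, but only while the threshold is being pushed down. We compensate for it with
$$
V(\tau)=\sqrt a\int_0^{[\tau]_+}\min\{1,r/\sqrt\eta\}\,dr .
$$
In this setting the drift of $\tau_t$ is $-\bar\eta R_t$ whenever $\tau_t>0$, and $V'$ vanishes elsewhere. Since $V'$ is $\sqrt{a/\eta}$-Lipschitz,
$$
\mathbf E_t[V(\tau_{t+1})-V(\tau_t)]\le-\bar\eta R_tV'(\tau_t)+\frac{\eta\sqrt{a\eta}}{2\alpha^2}. \tag{11}
$$
Here $k_t\in\{0,1\}$. If $k_t=1$, then $|R_t|=\gamma$. If $k_t=0$, then $R_t=\alpha/2$ and $\tau_t\ge B(u_t)$, so
$$
|B'(u_t)|\le\min\{a,2\sqrt{a\tau_t}\}\le V'(\tau_t)+\sqrt{a\eta}. \tag{12}
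$$

Let $X_t^\pm=\pm d_t+V(\tau_t)$. Combining (10)–(12) with the bound on the clock increments, we obtain in both settings
$$
\mathbf E_t[X_{t+1}^\pm-X_t^\pm]\le-(\alpha-p)\big(\bar\eta\mu\sin(\pm d_t)-3v\big)+\bar\eta\gamma+\frac{\eta\sqrt{a\eta}}{\alpha^2}.
$$
For $t<T$ we have $0\le V(\tau_t)\le1/20$. Hence $X_t^\pm>1/10$ implies $\pm d_t\in[1/20,1/5]$, and the first term on the right is then at most $-\eta\mu/50$.

Recall that $\mu=\kappa\theta$, $\sqrt\eta\le\theta$ and $\gamma\le\gamma_0\theta$. Choose $a$ and then $\gamma_0$ so small that the other two terms total at most $\eta\mu/100$. The increments of $X^\pm$ have size at most $3\bar\eta$. Lemma A.1 now gives
$$
\Pr(X_T^\pm>1/5)\le n^2e^{-\Omega(\theta/\eta)}=o(1).
$$
Since $|d_T|\le\max\{X_T^+,X_T^-\}$, neither stopping condition occurs with probability $1-o(1)$. This proves item 1.

**The clock advances.** Each sample is a driver with probability at least $\alpha/2$, and $W=\Omega((\ln n)^3)$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every $W$ consecutive steps contain at least $\alpha W/4$ drivers. They advance the clock by at least $\alpha Wv/4\ge2\pi$. This proves item 2.

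**The threshold falls slowly.** In setting (a), the drift of $\tau_t$ is at least $-\bar\eta\gamma$ for $t<T$. Since $\bar\eta\theta W=O(1)$, we can decrease $\gamma_0$ so that $\bar\eta\gamma W\le a/6$. Consider any stretch of at most $W$ steps. By the Azuma–Hoeffding inequality, the centered increments of $\tau$ on it, stopped at $T$, sum to less than $-a/6$ with probability at most
$$
\exp\big(-a^2/(72W\bar\eta^2)\big)=e^{-\Omega(\theta/\eta)}.
$$
A union bound over the stretches, together with (7), proves item 3. ∎
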